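# A Closed-Form Rate-Distortion Function for Data Matrices of Low Effective Rank and Its Application in Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximal Coding Rate Reduction (MCR²) measures the cost of encoding $m$ samples in $\mathbb R^n$ by inserting their sample covariance into the Gaussian rate-distortion (RD) function, or into an approximation of it. That function assumes that the decoder knows the principal directions. This paper studies the cost when the decoder knows only the eigenvalues, for $n\le m$. We give a closed-form water-filling rule that is achievable for every data matrix. It is optimal, up to factors $1+o(1)$ in rate and distortion, whenever the effective number of components at the water level is $o(m)$. Under this rule a component is coded only if its eigenvalue reaches $c(n/m)$ times the water level, where $c$ is explicit and $c(1)\approx4.91$. For arbitrary spectra, the true rate lies between $1-\frac{n+1}{2m}$ and $c(n/m)$ times the Gaussian RD function. The first constant is best possible, and the second is best possible as $m\to\infty$. We also prove that the log-determinant coding length behind MCR² bounds the true rate for every matrix, under expected distortion. As applications, we compute the true rate reduction of isotropic low-dimensional classes, and the sharp constant in the metric entropy of Schatten $p$-balls, $0<p<2$, at intermediate radii.

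**Key words:** Maximal Coding Rate Reduction, Metric Entropy, Random Matrices, Rate-Distortion

## 1 Introduction

Ma et al. [1] proposed

$$\frac{m+n}{2}\log\det\Big(I+\frac{n}{mD}ZZ^{\rm T}\Big)\tag{1}$$

as the length needed to encode the columns of a matrix $Z\in\mathbb R^{n\times m}$ with mean square error $D$. This expression underlies the MCR² principle [2], the white-box network ReduNet [3], and the analysis of their optimization landscape [4]. Huang et al. [5] observed that the log-determinant is a loose approximation of the Gaussian RD function $R(D)$. They gave a closer one, $R_{\alpha^*}(D)$, and used it to build AR-ReduNet.

This raises a prior question: is $R(D)$, evaluated at the sample covariance, the right target? It is the rate of a code that already knows the principal directions. In representation learning these directions come from the data, and $m$ is often comparable to $n$, so describing them costs about as much as describing the samples.

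This paper studies the true rate $R_Z(D)$, for a decoder that knows only the spectrum. Let $n\le m$ and $\gamma=n/m$. Our contributions are as follows.

1. We define a closed-form function $W(D)$ by a new water-filling rule, and show that $R_Z\le W$ always. We prove a matching converse when the effective number of components is $o(m)$, with no assumption on the condition number (Theorems 1 and 2). The same formula gives the asymptotic RD function of Gaussian samples whose covariance has rank $o(m)$ and unknown eigenvectors (Corollary 1).

2. For every $Z$ we prove $(1-\frac{n+1}{2m})R\le R_Z\le c(\gamma)R$. The lower constant is sharp, and the upper one is sharp as $m\to\infty$ (Theorem 3). We also prove that $mR_Z(D)$ never exceeds (1), and that the factor $m+n$ cannot be lowered below $m+n-2$ (Theorem 4).

3. We compute the true rate reduction of isotropic classes of dimension $o(m)$ (Corollary 2), and the sharp entropy of Schatten balls (Theorem 5). For example, the unit nuclear-norm ball of $n\times n$ matrices has Frobenius $\delta$-entropy asymptotic to $0.6138\ldots\,n/\delta^2$ when $1\ll\delta^{-2}\ll n$.

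The closest earlier results determine such quantities up to constant factors. Lee, Wu and Bresler [6] bound the RD function of low-rank matrices. Mao and Zhang [7] treat Wishart matrices and ask for sharp constants in that setting. Hinrichs, Prochno and Vybíral [8] find the order of the entropy numbers of Schatten classes. Sharp quantization asymptotics are known for a single subspace of fixed dimension [9], and general bounds for manifolds appear in [10].

Our converse estimates a rectangular spherical integral. The limit of this integral is known at rank one [11] and, in variational form, at rank proportional to the dimension [12]. The symmetric analogue is known at sublinear rank [13]. A converse needs a bound that is uniform over reproductions of every rank and norm, and we prove one directly. The idea of quantizing both factors of the singular value decomposition is taken from [1], where it is analyzed approximately.

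Section 2 fixes the definitions. Section 3 gives the formula and proves its optimality. Section 4 treats arbitrary spectra. Section 5 contains the applications, and Section 6 concludes.

## 2 Preliminaries

Throughout, $1\le n\le m$, $m\ge2$ and $\gamma=n/m$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The matrix $\Sigma=ZZ^{\rm T}/m$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $\sigma_i=\sqrt{m\lambda_i}$. We take $0<D<\operatorname{tr}\Sigma$.

Let $\phi_0(s)=\min_{0<\delta\le1}(s\delta-\log\delta)$, which equals $s$ for $s\le1$ and $1+\log s$ for $s\ge1$. Reverse water-filling [14] can be written as

$$R(D)=\min_{\substack{D_i\le\lambda_i\\ \sum D_i\le D}}\ \frac12\sum_i\log\frac{\lambda_i}{D_i}=\max_{L>0}\frac12\Big[\sum_i\phi_0\Big(\frac{\lambda_i}{L}\Big)-\frac DL\Big],\tag{2}$$

where zero eigenvalues contribute nothing. As in [5], let $R_\alpha(D)=\frac12\log\det(\alpha I+\frac nD\Sigma)$, and let $\alpha^*\in[0,1]$ solve $R_{\alpha^*}(\operatorname{tr}\Sigma)=0$. Thus (1) equals $(m+n)R_1(D)$.

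The *orbit* of $Z$ is the set of all $n\times m$ matrices with the same singular values. Its uniformly distributed element is

$$X=\sum_{i=1}^n\sigma_iu_iv_i^{\rm T},$$

where $U=[u_1,\dots,u_n]$ and $V=[v_1,\dots,v_n]$ are independent uniform orthonormal frames in $\mathbb R^n$ and $\mathbb R^m$. Define

$$R_Z(D)=\frac1m\inf\big\{I(X;\hat X):\ \mathbb E\|X-\hat X\|^2\le mD\big\}.\tag{3}$$

This is the correct benchmark for any coding length that depends only on the spectrum. A prefix code with expected distortion at most $mD$ on every matrix of the orbit has expected length at least $mR_Z(D)$ nats on one of them. With shared randomness, a random rotation followed by the one-shot code of [15] attains this length on all of them, up to a logarithmic term.

For worst-case distortion, let $N_Z(D)$ be the least number of balls of radius $\sqrt{mD}$ that cover the orbit. Clearly $\log N_Z(D)\ge mR_Z(D)$.

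The case $n>m$ reduces to ours, because $mR_Z(D)=nR_{Z^{\rm T}}(mD/n)$.

We use four standard facts.

**(F1)** Adding independent $\mathcal N(0,\tau I_k)$ noise to a vector $\xi$ conveys at most $\frac k2\log(1+\mathbb E\|\xi\|^2/(k\tau))$ nats. These bounds add over channels with independent noises, even if inputs depend on earlier outputs [14].

**(F2)** The Gibbs variational inequality, applied given $\hat X$, shows that for every $L>0$,

$$I(X;\hat X)+\frac{\mathbb E\|X-\hat X\|^2}{2L}\ge-\log\sup_B\ \mathbb E\,e^{-\|X-B\|^2/(2L)}.$$

**(F3)** For $k\ge1$ and $0<a<1$, there is a set of at most $C_0k^2(1-a)^{-k/2}$ unit vectors in $\mathbb R^k$ such that every unit vector has inner product at least $\sqrt a$ with one of them. Here $C_0$ is an absolute constant. This is a weak form of [16, Corollary 1.2]. For $a\le1/k$, the signed coordinate vectors suffice.

**(F4)** If the orbit of a fixed $Z$ has dimension $d$, then $mR_Z(D)=\frac d2\log\frac1D+O(1)$ as $D\to0$. Indeed, the orbit is a compact manifold, so balls of radius $\delta$ have probability $O(\delta^d)$. Then (F2) with $L=D$ gives the lower bound, and a net gives the upper bound.

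## 3 A Water-Filling Formula for Finitely Many Samples

### 3.1 The Formula

Define

$$\rho(\ell)=\log(1+\ell)+\gamma\log(1+\ell/\gamma).$$

The function $\rho(\ell)-\ell$ is strictly concave, vanishes at $0$, is largest at $\sqrt\gamma$, and tends to $-\infty$. It therefore has a unique positive root $\ell_*$, and $\ell_*>\sqrt\gamma$. Put

$$c=c(\gamma)=(1+\ell_*)(1+\gamma/\ell_*).$$

Given a water level $L>0$, assign numbers $\ell_i$ and $r_i$ to each component as follows.

- If $\lambda_i<cL$, then $\ell_i=r_i=0$.
- If $\lambda_i=cL$, then $\ell_i$ is any number in $[0,\ell_*]$, and $r_i=\ell_i/2$.
- If $\lambda_i>cL$, then $r_i=\rho(\ell_i)/2$, where $\ell_i$ is the larger root of

$$(1+\ell)(1+\gamma/\ell)=\lambda_i/L.\tag{4}$$

Set $D_i=\lambda_i-L\ell_i$. Make the choices so that $\sum_iD_i=D$, and define

$$W(D)=\sum_{i=1}^nr_i.\tag{5}$$

The analysis of $W$ rests on the function

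$$\phi(s)=\min_{0\le a,b<1}\big\{s(1-ab)-\gamma\log(1-a)-\log(1-b)\big\}.\tag{6}$$

As a minimum of nondecreasing affine functions of $s$, it is concave and nondecreasing.

**Lemma 1.** The following statements hold.

1. For $s\le c$, $\phi(s)=s$. For $s\ge c$, $\phi(s)=s-\ell+\rho(\ell)$, where $\ell$ is the larger root of $(1+\ell)(1+\gamma/\ell)=s$. In the latter case the minimum is attained at $a=\ell/(\ell+\gamma)$, $b=\ell/(\ell+1)$, and $sab=\ell$.
2. The choices in (5) can be made, and $L$ attains the maximum in
$$W(D)=\max_{L'>0}\frac12\Big[\sum_i\phi(\lambda_i/L')-D/L'\Big].\tag{7}$$
3. $\sum_i\min\{1,\lambda_i/L\}\le D/L\le c\operatorname{rank}Z$, and $c\le c(1)<5$.
4. $(1+\gamma)R(D)\le W(D)\le cR(D)$.

*Proof.* 1) A minimizer in (6) is either $a=b=0$, with value $s$, or an interior critical point. At such a point $sb(1-a)=\gamma$ and $sa(1-b)=1$. With $\ell=sab$, these equations give the stated $a$ and $b$, the relation $s=(1+\ell)(1+\gamma/\ell)$, and the value $s-\ell+\rho(\ell)$. This value is below $s$ exactly when $\ell>\ell_*$. Since $(1+\ell)(1+\gamma/\ell)$ increases for $\ell\ge\sqrt\gamma$, the claim follows.

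2) By 1), $\phi'(s)=1$ for $s<c$ and $\phi'(s)=1-\ell/s$ for $s>c$. The superdifferential at $c$ is $[1-\ell_*/c,1]$. The function $\beta\mapsto\sum_i\phi(\beta\lambda_i)-\beta D$ is concave, has positive slope at $0$, and tends to $-\infty$. It has a maximizer $\beta=1/L$, and the optimality condition is exactly $\sum_iD_i=D$. In all three cases $2r_i+D_i/L=\phi(\lambda_i/L)$, which gives (7).

3) If $\lambda_i>cL$, then $D_i/L=1+\gamma+\gamma/\ell_i\in[1,c]$. If $\lambda_i=cL$, then $D_i/L=c-\ell_i\in[1,c]$. Otherwise $D_i/L=\lambda_i/L<c$. Summing gives the first claim. Next, $c$ is the largest $s$ with $\phi(s)=s$, and $\phi$ increases with $\gamma$. Hence $c\le c(1)=4.910\ldots$.

4) Both $1-a$ and $1-b$ are at most $1-ab$, so $\phi(s)\ge(1+\gamma)\phi_0(s/(1+\gamma))$. For $s>c$ we have $s\phi'(s)=1+\gamma+\gamma/\ell\le c$, so $\phi(s)\le c\,\phi_0(s/c)$ for all $s$. Insert these bounds in (7), rescale $L'$, and use (2). ∎

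We call $D/L$ the *effective number of components*. By 3), it is less than five times the rank, and it can be much smaller.

**Remark 1.** The left side of (4) is the map that sends a spike to its outlier eigenvalue in a noisy matrix, and $a,b$ are the squared overlaps of the singular vectors [17]. The coding threshold $c$ is strictly larger than the outlier threshold $(1+\sqrt\gamma)^2$. At that threshold a component jumps from rate $0$ to rate $\ell_*/2$, whereas in (2) components enter continuously.

### 3.2 Achievability

**Theorem 1.** For every $Z$ and $D$,

$$R_Z(D)\le W(D),\qquad \log N_Z(D)\le mW(D)+3m+Cr_0\log m,$$

where $r_0=\#\{i:\lambda_i\ge cL\}$ and $C$ is an absolute constant.

*Proof.* Fix $a_i,b_i\in[0,1)$. With independent standard Gaussian vectors $g_i,g_i'$, let

$$y_i=\sqrt{a_i}\,u_i+\sqrt{\tfrac{1-a_i}{n}}\,g_i,\qquad y_i'=\sqrt{b_i}\,v_i+\sqrt{\tfrac{1-b_i}{m}}\,g_i',$$

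and put $\hat X=\sum_i\sigma_i\sqrt{a_ib_i}\,y_iy_i'^{\rm T}$. By (F1),

$$I(X;\hat X)\le-\frac m2\sum_i\big[\gamma\log(1-a_i)+\log(1-b_i)\big].$$

We have $\mathbb E\langle y_i,y_j\rangle=\mathbb E\langle y_i',y_j'\rangle=\delta_{ij}$. Hence $\mathbb E\|\hat X\|^2=\mathbb E\langle X,\hat X\rangle=\sum_i\sigma_i^2a_ib_i$, and the distortion is $\sum_i\sigma_i^2(1-a_ib_i)$.

Choose $(a_i,b_i)$ to minimize (6) at $s=\lambda_i/L$. If $\lambda_i=cL$, use the nonzero minimizer with probability $\ell_i/\ell_*$ and use $(0,0)$ otherwise, independently of $X$. The information is then at most $mW(D)$ and the distortion is $mD$.

For the covering bound, consider the components with $\lambda_i=cL$. Give the first $\lceil\sum\ell_i/\ell_*\rceil$ of them the nonzero minimizer, where the sum runs over these components, and drop the others. This adds at most $m\ell_*/2<3m$ to the rate and does not increase the distortion. The coded components are now $1,\dots,r$, with $r\le r_0$.

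We encode any matrix $X_1$ of the orbit greedily, as in matching pursuit [18]. At step $i$ the residual $X_i$ differs from $X_1$ by a matrix of rank at most $i-1$. Its largest singular value is therefore at least $\sigma_i$.

By (F3), choose a codeword $\hat u$ whose inner product with a top left singular vector of $X_i$ is at least $\sqrt{a_i}$. Then $\|X_i^{\rm T}\hat u\|\ge\sigma_i\sqrt{a_i}$. By (F3) again, choose $\hat v$ with $\langle\hat v,X_i^{\rm T}\hat u\rangle\ge\sqrt{b_i}\,\|X_i^{\rm T}\hat u\|$. Put $X_{i+1}=X_i-\sigma_i\sqrt{a_ib_i}\,\hat u\hat v^{\rm T}$. Then

$$\|X_{i+1}\|^2\le\|X_i\|^2-\sigma_i^2a_ib_i.$$

Thus $\|X_{r+1}\|^2\le mD$. Each step costs $-\frac n2\log(1-a_i)-\frac m2\log(1-b_i)+O(\log m)$ nats. ∎

### 3.3 Converse

A code could use reproductions of high rank, or describe several singular vectors jointly. The next lemma shows that neither helps to first order.

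**Lemma 2.** Let $0<\theta\le1/100$ and $L>0$. Put $q=\sum_i\min\{1,\lambda_i/L\}$ and $\Phi=\sum_i\phi(\lambda_i/L)$. If $q\le\theta^4m$, then every $B\in\mathbb R^{n\times m}$ satisfies

$$\mathbb E\,e^{-\|X-B\|^2/(2L)}\le\exp\Big\{-\frac m2\Big(1-9\theta\log\frac1\theta\Big)\Phi\Big\}.$$

*Proof.* By scaling, take $L=1$. Note that $\Phi\ge q$. Let $r=\#\{i:\lambda_i>\theta\}$, so that $r\le q/\theta\le\theta^3m$. Write $X=X'+X''$, where $X'$ consists of the first $r$ components.

*Step 1: the small components.* Condition on $U$ and $v_1,\dots,v_r$, and put $Y=B-X'$. Then

$$\|X-B\|^2=\|Y\|^2+\|X''\|^2-2S,\qquad S=\sum_{i>r}\sigma_i\langle Y^{\rm T}u_i,v_i\rangle.$$

Split the indices $i>r$ into two groups of size at most $\lceil(n-r)/2\rceil$, and split $S=S_1+S_2$ accordingly. Given the earlier members of its own group, each $v_i$ is uniform on the unit sphere of a subspace of dimension at least $(m-r)/2\ge m/4$.

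A uniform unit vector $\omega\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle z,\omega\rangle}\le e^{\|z\|^2/(2k)}$, by comparing moments with a Gaussian. Successive conditioning gives

$$\mathbb Ee^{2S_j}\le\exp\Big(8\sum_{i\in\text{group }j}\lambda_i\|Y^{\rm T}u_i\|^2\Big),\qquad j=1,2.$$

By Cauchy–Schwarz, $\mathbb Ee^S\le e^{4\theta\|Y\|^2}$. Since $\phi(\lambda_i)=\lambda_i$ for $i>r$,

$$\mathbb Ee^{-\|X-B\|^2/2}\le e^{-\frac m2\sum_{i>r}\phi(\lambda_i)}\ \mathbb Ee^{-(1-8\theta)\|X'-B\|^2/2}.\tag{8}$$

If $r=0$, the lemma follows. Assume from now on that $r\ge1$.

*Step 2: reduction to a small block.* The law of $X'$ is invariant under rotations on both sides. We may therefore take $B$ diagonal, with entries $\beta_1\ge\dots\ge\beta_n\ge0$. Put $k=r+\lceil r/\theta\rceil$. Then

$$k\le2r/\theta\le2\theta^2m,\qquad k+r\le\theta m/2.$$

Let $P$ consist of the first $\min\{k,n\}$ rows of $[u_1,\dots,u_r]$. Let $Q$ consist of the first $k$ rows of $[v_1,\dots,v_r]$. The upper left block of $X'$ is

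$$X'_{11}=P\operatorname{diag}(\sigma_1,\dots,\sigma_r)Q^{\rm T}.$$

Put $T=\|X'\|^2-\|X'_{11}\|^2$. We claim that

$$\|X'-B\|^2\ge(1-\theta)T.\tag{9}$$

If $k\ge n$, then $B$ vanishes outside this block, and (9) is clear.

Suppose $k<n$. Every block of $X'$ has rank at most $r$. The Eckart–Young theorem gives $\|X'_{11}-B_{11}\|^2\ge(k-r)\beta_{k+1}^2$. For the lower right block, $\langle X'_{22},B_{22}\rangle\le\beta_{k+1}\sqrt{rT}$. Hence

$$\|X'-B\|^2\ge(k-r)\beta_{k+1}^2+T-2\beta_{k+1}\sqrt{rT}\ge\Big(1-\frac r{k-r}\Big)T,$$

which proves (9).

Let $a_i$ and $b_i$ be the eigenvalues of $P^{\rm T}P$ and $Q^{\rm T}Q$, in decreasing order. They lie in $[0,1]$, and $b_1<1$ almost surely. The singular values of a product are weakly log-majorized by the products of the singular values [19, Section 3.3]. Therefore $\|X'_{11}\|^2\le\sum_{i\le r}\sigma_i^2a_ib_i$, and

$$(1-8\theta)\|X'-B\|^2\ge(1-9\theta)\,m\sum_{i\le r}\lambda_i(1-a_ib_i).\tag{10}$$

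*Step 3: a scalar inequality.* Put $\gamma'=\max\{\gamma-\theta,0\}$. For $s\ge0$, $a\in[0,1]$ and $b\in[0,1)$, let

$$\psi=s(1-ab)-\gamma'\log(1-a)-\log(1-b),$$

where the middle term is omitted if $\gamma'=0$. We claim that

$$\psi\ge\Big(1-\theta-\theta\log\frac1\theta\Big)\phi(s).\tag{11}$$

If $s\le1$, then $\psi\ge s(1-b)+b\ge s=\phi(s)$.

If $s>1$, define $\tilde a$ by $1-\tilde a=\max\{1-a,\theta(1-b)\}$. Then $1-\tilde ab\le(1+\theta)(1-ab)$, and

$$-\gamma\log(1-\tilde a)\le-\gamma'\log(1-a)+\theta\log\frac1\theta-\theta\log(1-b).$$

Using $(\tilde a,b)$ in (6) gives $\phi(s)\le(1+\theta)\psi+\theta\log\frac1\theta$. Since $\phi(s)\ge1$, this implies (11).

Put $\eta_1=10\theta+\theta\log\frac1\theta$. Multiplying (11) by $1-9\theta$ gives

$$(1-9\theta)s(1-ab)-\gamma'\log(1-a)-(1-\theta)\log(1-b)\ge(1-\eta_1)\phi(s).$$

Together with (10), this yields

$$e^{-(1-8\theta)\|X'-B\|^2/2}\le e^{-\frac m2(1-\eta_1)\sum_{i\le r}\phi(\lambda_i)}\det(I-P^{\rm T}P)^{-m\gamma'/2}\det(I-Q^{\rm T}Q)^{-m(1-\theta)/2}.\tag{12}$$

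*Step 4: determinant moments.* The two determinants in (12) are independent. Each one that is present comes from a uniform $r$-frame in $\mathbb R^p$, with $p\in\{n,m\}$ and $p>\theta m$. It is raised to the power $-z$, where $z=(p-\theta m)/2$.

Such a determinant has Wilks' distribution [20, Theorem 8.4.1]. That is, it is a product of $r$ independent $\mathrm{Beta}(\alpha_i,k/2)$ variables, with $\alpha_i=(p-k-i+1)/2$. Here $\alpha_i\le m/2$ and $\alpha_i-z\ge\theta m/4\ge1$.

The digamma function satisfies $\log y-1/y\le\Gamma'(y)/\Gamma(y)\le\log y$. Hence the moment of order $-z$ of one factor satisfies

$$\log\frac{\Gamma(\alpha_i+k/2)\,\Gamma(\alpha_i-z)}{\Gamma(\alpha_i)\,\Gamma(\alpha_i-z+k/2)}\le\frac k2\Big(\log\frac{\alpha_i}{\alpha_i-z}+1\Big)\le\frac k2\log\frac{2e}\theta.$$

The product of the two determinant powers therefore has expectation at most $\exp(rk\log\frac{2e}\theta)$. Moreover, $rk\le2\theta^2m\cdot q/\theta\le2\theta m\Phi$.

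Combining this with (8) and (12) proves the lemma, because $\eta_1+4\theta\log\frac{2e}\theta\le9\theta\log\frac1\theta$ for $\theta\le1/100$. ∎

**Theorem 2.** Let $0<\theta\le1/100$ and $\eta=10\theta\log\frac1\theta$. Let $L$ be the water level for $D$ in (5). If $D/L\le\theta^4m$, then

$$W(D)-\eta\Big(W(D)+\frac D{2L}\Big)\le R_Z(D)\le W(D)\tag{13}$$

and

$$R_Z\big((1-\eta)D\big)\ge(1-\eta)W(D).\tag{14}$$

The hypothesis holds for every $D$ if $\operatorname{rank}Z\le\theta^4m/5$.

*Proof.* By Lemma 1, Lemma 2 applies at this $L$, and $\Phi=2W(D)+D/L$. By (F2), every $D'>0$ satisfies

$$R_Z(D')+\frac{D'}{2L}\ge(1-\eta)\Big(W(D)+\frac D{2L}\Big).$$

Take $D'=D$ and $D'=(1-\eta)D$. The upper bound is Theorem 1, and the last assertion is Lemma 1(3). ∎

**Remark 2.** Along any sequence with $D/L=o(m)$ and $D/L=O(W)$, we obtain $R_Z\sim W$. If also $W\to\infty$, then $\log N_Z\sim mW$, since $r_0\le D/L$.

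Some restriction on the spectrum is necessary. If $n=m$ and $\Sigma=I$, the orbit has dimension $n(n-1)/2$. By (F4), $W/R_Z\to4n/(n-1)$ as $D\to0$.

### 3.4 Gaussian Samples with Unknown Eigenvectors

Now let the $\lambda_i$ be population eigenvalues, and put $\Lambda=\operatorname{diag}(\lambda_i)$. Let $X=U\Lambda^{1/2}G$, where $G$ is an independent $n\times m$ standard Gaussian matrix. Given $U$, the columns of $X$ are independent Gaussian vectors with covariance $U\Lambda U^{\rm T}$. Define $R_G(D)$ by (3) for this $X$. If $U$ were known to the decoder, the rate would be $R(D)$.

**Corollary 1.** If $\Lambda$ has rank $r\le\theta^4m$, with $\theta$ and $\eta$ as in Theorem 2, then (13) and (14) hold with $R_G$ in place of $R_Z$.

*Proof.* The first construction in Theorem 1 applies with $v_i$ equal to the $i$-th row of $G/\sqrt m$. Hence $R_G\le W$.

Given its sample eigenvalues $\hat\lambda_i$, the matrix $X$ is uniform on its orbit. Conditioning on this function of $X$ does not increase $I(X;\hat X)$. Thus (F2) and Lemma 2 give

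$$R_G(D')+\frac{D'}{2L}\ge\frac12\Big(1-9\theta\log\frac1\theta\Big)\,\mathbb E\sum_i\phi(\hat\lambda_i/L).$$

Let $\sqrt{m\tau}$ be the least singular value of the first $r$ rows of $G$. Then $\hat\lambda_i\ge\tau\lambda_i$. By concavity, $\phi(\hat\lambda_i/L)\ge\min\{1,\tau\}\phi(\lambda_i/L)$.

By [21, Theorem II.13], $\Pr(\sqrt{m\tau}\le\sqrt m-\sqrt r-t)\le e^{-t^2/2}$. Therefore

$$\mathbb E\min\{1,\tau\}\ge1-2\,\mathbb E(1-\sqrt\tau)_+\ge1-5\sqrt{r/m}\ge1-\theta\log\frac1\theta.$$

The proof now ends as in Theorem 2. ∎

By Lemma 1(4), not knowing the eigenvectors multiplies the rate by a factor between $1+\gamma$ and $c(\gamma)$, up to the error in (13).

## 4 Sharp Bounds for Arbitrary Spectra

This section makes no assumption on the rank or the spectrum.

### 4.1 Comparison with the Gaussian RD Function

The next lemma is an integrated form of a classical bound on ratios of Bessel functions [22].

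**Lemma 3.** A law on the unit sphere of $\mathbb R^k$ with mean $\bar v$ has relative entropy at least $-\frac{k-1}2\log(1-\|\bar v\|^2)$ with respect to the uniform law.

*Proof.* Let $\omega$ be uniform, and put $K(t)=\log\mathbb Ee^{t\omega_1}$ and $g=K'$. The function $h=e^K$ solves $h''+\frac{k-1}th'=h$. Hence

$$0<g'=1-g^2-(k-1)g/t,$$

so $t\ge(k-1)g/(1-g^2)$. By the Gibbs inequality, the relative entropy is at least the Legendre transform of $K$ at $\|\bar v\|$. This transform equals

$$\int_0^{\|\bar v\|}g^{-1}(y)\,dy\ge\int_0^{\|\bar v\|}\frac{(k-1)y}{1-y^2}\,dy.\qquad∎$$

**Theorem 3.** For every $Z$ and $D$,

$$\Big(1-\frac{n+1}{2m}\Big)R(D)\le R_Z(D)\le c(\gamma)R(D).$$

The lower constant is best possible for each $(n,m)$. The upper constant is best possible as $m\to\infty$ with $n/m=\gamma$ fixed.

*Proof.* The upper bound follows from Theorem 1 and Lemma 1(4).

For the lower bound, let $\hat X$ be feasible in (3), with finite information. Since $U$ and $V$ are independent,

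$$I(X;\hat X)=I(U,V;\hat X)\ge I(V;U,\hat X).$$

Fix a value of $(U,\hat X)$. Let $\bar v_i$ be the conditional mean of $v_i$, and put $\delta_i=1-\|\bar v_i\|^2$. Reveal the $v_i$ in an order for which $\delta_{(1)}\le\dots\le\delta_{(n)}$.

Under the uniform law, the $j$-th vector revealed is conditionally uniform on the unit sphere of a subspace of dimension $m-j+1$. Apply the chain rule, Lemma 3, and Jensen's inequality for the convex function $z\mapsto-\log(1-\|z\|^2)$. The relative entropy of the conditional law of $V$ is then at least

$$\sum_j\frac{m-j}2\log\frac1{\delta_{(j)}}\ge\frac12\Big(m-\frac{n+1}2\Big)\sum_i\log\frac1{\delta_i},$$

where the last step is Chebyshev's sum inequality.

On the other hand, $\|X-\hat X\|^2=\sum_i\|\sigma_iv_i-\hat X^{\rm T}u_i\|^2$ has conditional mean at least $\sum_i\sigma_i^2\delta_i$. So the numbers $D_i=\lambda_i\mathbb E\delta_i$ are feasible in (2). Averaging and applying Jensen's inequality gives $I(X;\hat X)\ge(m-\frac{n+1}2)R(D)$.

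For sharpness of the lower constant, take $\Sigma=I$. The orbit has dimension $n(m-\frac{n+1}2)$. By (F4), $R_Z/R\to1-\frac{n+1}{2m}$ as $D\to0$.

For the upper constant, take rank one with $\lambda_1=1$, and fix $D\in(1-\ell_*/c,1)$. Then $L=1/c$ and $W(D)=c(1-D)/2$. By Theorem 2, $R_Z/R\to c(1-D)/\log\frac1D$ as $m\to\infty$. This tends to $c$ as $D\to1$. ∎

The convergence of $c(\gamma)$ to $1$ as $\gamma\to0$ is slow, as the following rounded values show.

| $\gamma$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|
| $\ell_*$ | $0.283$ | $0.822$ | $2.513$ |
| $c(\gamma)$ | $1.33$ | $2.04$ | $4.91$ |

### 4.2 The Log-Determinant Coding Length

Quantizing the two factors separately, at the rates suggested by (1), can give almost twice the prescribed distortion. The following proof avoids this loss by coding the coefficients in the decoded basis.

**Theorem 4.** For every $Z$ and $D$,

$$mR_Z(D)\le(m+n)R_1(D).$$

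The factor $m+n$ cannot be replaced by any number smaller than $m+n-2$.

*Proof.* Put $t=D/n$. First send

$$y_i=\sqrt{\lambda_i}\,u_i+\sqrt{t/n}\,g_i,\qquad i=1,\dots,n,$$

with independent standard Gaussian $g_i$. By (F1), this conveys at most $\frac n2\sum_i\log(1+\lambda_i/t)=nR_1(D)$ nats.

Let $\hat u_1,\dots,\hat u_n$ be the Gram–Schmidt basis of $y_1,\dots,y_n$, and put $\mu_i=\mathbb E\|X^{\rm T}\hat u_i\|^2/m$. We claim that

$$\sum_{i>k}\mu_i\le\sum_{i>k}(\lambda_i+t),\qquad0\le k<n.\tag{15}$$

Let $\Pi$ project onto the orthogonal complement of $y_1,\dots,y_k$. The left side of (15) equals $\sum_j\lambda_j\mathbb E\|\Pi u_j\|^2$. The terms with $j>k$ contribute at most $\sum_{j>k}\lambda_j$.

Fix $j\le k$. Condition on $U$ and on the other $k-1$ vectors among $y_1,\dots,y_k$. Their orthogonal complement has dimension $p=n-k+1\ge2$. Let $\xi$ and $y$ be the projections of $\sqrt{\lambda_j}u_j$ and $y_j$ onto it. Then

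$$\lambda_j\|\Pi u_j\|^2=\|\xi\|^2\sin^2\angle(\xi,y).$$

This vanishes if $\xi=0$. Otherwise put $\nu=n\|\xi\|^2/t$. A noncentral chi-square variable with one degree of freedom and noncentrality $\nu$ is a central one with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $\nu/2$. Therefore

$$\mathbb E\sin^2\angle(\xi,y)=\mathbb E\frac{p-1}{p+2J}\le\frac{p-1}2\,\mathbb E\frac1{1+J}\le\frac{p-1}\nu.$$

Each $j\le k$ thus contributes at most $(n-k)t/n$, which proves (15).

Next send the vectors $X^{\rm T}\hat u_i$ through the Gaussian test channels of reverse water-filling for the variances $\mu_i$, and decode linearly. The basis is orthonormal, so the total distortion is $mD$. By (F1), this conveys at most $mR(D;\mu)$ nats, where $R(D;\mu)$ denotes (2) for the spectrum $\mu$.

Put $\nu_i=\lambda_i+t$ and fix $L>0$. By concavity,

$$\phi_0(\mu_i/L)\le\phi_0(\nu_i/L)+w_i(\mu_i-\nu_i),\qquad w_i=1/\max\{L,\nu_i\}.$$

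The weights $w_i$ are positive and nondecreasing. Summation by parts and (15) give $\sum_iw_i(\mu_i-\nu_i)\le0$. Hence $R(D;\mu)\le R(D;\nu)$. Since every $\nu_i\ge D/n$, we have $R(D;\nu)=R_1(D)$. Adding the two stages proves the bound.

Finally, a rank-one orbit has dimension $m+n-2$. By (F4), $mR_Z/R_1\to m+n-2$ as $D\to0$. ∎

## 5 Applications

### 5.1 Maximal Coding Rate Reduction

Let $g_\gamma(D)$ denote $W(D)$ for a single nonzero eigenvalue equal to $1$. Explicitly,

$$g_\gamma(D)=\begin{cases}\frac12\rho(\ell),&D\le1-\ell_*/c,\\[2pt] \frac c2(1-D),&D\ge1-\ell_*/c,\end{cases}$$

where $\ell>0$ solves $\ell^2=(1-D)(1+\ell)(\gamma+\ell)$.

Suppose that $Z$ has $r$ nonzero eigenvalues, all equal to $1/r$. Fix $\gamma$ and $D\in(0,1)$, and let $m\to\infty$ with $r=o(m)$. Then $W=rg_\gamma(D)$, and Theorem 2 gives

$$R_Z(D)\sim r\,g_\gamma(D).\tag{16}$$

In the same regime,

$$R_{\alpha^*}(D)=\frac r2\log\frac{\alpha^*+n/(rD)}{\alpha^*+n/r}\sim R(D),\qquad R_1(D)=\frac r2\log\Big(1+\frac n{rD}\Big).$$

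So on such data $R_1$ exceeds the true rate by an unbounded factor. The function $R_{\alpha^*}$ of [5] removes this excess, but it falls below the true rate by a factor between $1+\gamma$ and $c(\gamma)$.

Now let $Z=[Z_1,\dots,Z_k]$ consist of $k\ge2$ classes of equal size. Replacing the approximate rates in the MCR² objective by true rates gives

$$\Delta(D)=R_Z(D)-\frac1k\sum_{j=1}^kR_{Z_j}(D).$$

As in MCR², the cost of the labels is not included.

**Corollary 2.** Fix $k$, $\gamma\le1/k$ and $D\in(0,1)$. Suppose that the sample covariance of each class is $1/r$ times the projection onto an $r$-dimensional subspace. Let $m\to\infty$ with $r=o(m)$. Then

$$\frac{\Delta(D)}r\to\begin{cases}k\,g_\gamma(D)-g_{k\gamma}(D),&\text{if the subspaces are mutually orthogonal},\\ g_\gamma(D)-g_{k\gamma}(D),&\text{if they coincide}.\end{cases}$$

*Proof.* Each class has aspect ratio $k\gamma$ and $r$ equal nonzero eigenvalues. The whole matrix has aspect ratio $\gamma$, with $kr$ equal nonzero eigenvalues in the first case and $r$ in the second. Apply (16) to each. ∎

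The Gaussian RD function gives $\frac{k-1}2\log\frac1D$ and $0$ for these two limits. For $D$ near $1$, the second true limit is $\frac{1-D}2\big(c(\gamma)-c(k\gamma)\big)<0$. Thus the true rate penalizes splitting one subspace into several classes, while $R$, $R_1$ and $R_{\alpha^*}$ assign this split no cost.

### 5.2 Metric Entropy of Schatten Balls

The formula also applies when the spectrum is unknown. Let $\mathcal B_p$ be the set of $n\times m$ matrices with $\sum_i\sigma_i^p\le1$. Let $N(\mathcal B_p,\delta)$ be its covering number by Frobenius balls of radius $\delta$. The order of its logarithm is known for square matrices [8]. We find the constant by passing through a least favorable source, as Donoho [23] did for function classes.

**Theorem 5.** Fix $0<p<2$ and $\gamma=n/m$, and put $A=\max_{s>0}\phi(s)s^{-p/2}$. Let $m\to\infty$, and suppose that $\nu=\delta^{-2p/(2-p)}$ satisfies $\nu\to\infty$ and $\nu=o(m)$. Then

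$$\log N(\mathcal B_p,\delta)\sim\frac{2-p}{2p}\Big(\frac{Ap}2\Big)^{2/(2-p)}m\nu.$$

For $p=1$ and $n=m$, the right side is $c(1)\,n/(8\delta^2)$.

*Proof.* Let $K(\delta)=\max_{y>0}(Ay^{p/2}-\delta^2y)$. The maximizer is $y_*=(Ap/(2\delta^2))^{2/(2-p)}$, and the asserted value is $mK(\delta)/2$.

*Upper bound.* In (7), take $mD=\delta^2$ and $y=1/(mL')$. Since $\phi(s)\le As^{p/2}$, every $Z\in\mathcal B_p$ has $W\le K(\delta)/2$.

Fix $\tau\in(0,1/2)$ and put $r=\lceil(\tau\delta)^{-2p/(2-p)}\rceil=O(\nu)$. For $Z\in\mathcal B_p$,

$$\sum_{i>r}\sigma_i^2\le\sigma_r^{2-p}\le r^{-(2-p)/p}\le\tau^2\delta^2.$$

Delete these singular values, and round the others down to multiples of $\tau\delta/\sqrt r$. The matrix stays in $\mathcal B_p$ and moves by at most $2\tau\delta$. Only $e^{O(\nu\log m)}$ spectra result.

Cover each of their orbits at radius $(1-2\tau)\delta$, using Theorem 1. One ball suffices for an orbit whose norm is at most this radius. We obtain

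$$\log N(\mathcal B_p,\delta)\le\frac m2K\big((1-2\tau)\delta\big)+O(m+\nu\log m).$$

The error term is $o(m\nu)$. Now let $\tau\to0$.

*Lower bound.* Let $s_*$ attain $A$. Take $r=\lfloor(y_*/s_*)^{p/2}\rfloor$ singular values equal to $\sqrt{s_*/y_*}$, and let the rest be zero. This orbit lies in $\mathcal B_p$. Since $r$ has order $\nu$, we have $r\to\infty$ and $r=o(m)$.

Apply (F2) and Lemma 2 with $L=1/(my_*)$, taking $\hat X$ to be the nearest center of a cover. This gives

$$\log N(\mathcal B_p,\delta)\ge\frac m2\big[(1-o(1))\,r\phi(s_*)-\delta^2y_*\big].$$

Since $r\phi(s_*)\sim Ay_*^{p/2}$, the right side is $(1-o(1))\,mK(\delta)/2$.

Finally, let $p=\gamma=1$. The ratio $\phi(s)/\sqrt s$ increases for $s\le c$. For $s>c$,

$$s\phi'(s)\le2+1/\ell_*<2.4<c/2\le\phi(s)/2,$$

so the ratio decreases. Hence $A=\sqrt{c(1)}$. ∎

## 6 Conclusions

For data of low effective rank, the asymptotic cost of encoding $m$ samples with unknown principal directions is given by the water-filling rule (4)–(5). For arbitrary data, the Gaussian RD function is correct up to the constants of Theorem 3, and the log-determinant length (1) is always an upper bound on $mR_Z(D)$.

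The error term in Theorem 2 is not optimized, and it is informative only for very large $m$. The bounds $R_Z\le W$ and those of Section 4 hold at every size. We have not found a closed form when the effective number of components is proportional to $m$. This includes data with a noise floor near the water level when $n$ is comparable to $m$. Whether a network built on $W$ classifies better than AR-ReduNet remains to be tested.
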